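\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\OLD}{\texttt{OASIS}}
\newcommand{\NEW}{\texttt{OASIS+}}
\newcommand{\D}[1]{\hat D_{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{An Adaptive Learning Rate That Converges\\ for Every Bounded Sequence of Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \OLD{} method of Jahani et al.\ combines a moving average of Hessian diagonal estimates with a learning rate computed from gradient differences. On convex problems its guarantee contains a residual term, and its linear rate requires an averaging parameter $\beta_2$ extremely close to one. We show that the residual is real: for every $\beta_2<1$, the method can cycle on a smooth strongly convex function. We then remove the residual by changing only the learning rate. The new rule uses one gradient per iteration, with no function values, line search or rejected steps. For every sequence of preconditioners with eigenvalues in $[\alpha,\Gamma]$, it attains the rate $\mathcal O(1/k)$ in both objective value and gradient norm. On strongly convex problems it attains the rate $1-1/(4K)$, where $K=\Gamma L/(\alpha\mu)$, and this order is optimal. With sufficiently averaged Hessian estimates, its asymptotic rate depends only on the diagonally scaled condition number at the solution. For the original rule, we improve the linear rate from $1-1/(2K^2)$ to $1-1/(12K)$ and prove that its convergence threshold is $1-\beta_2\asymp 1/K$.
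\end{abstract}

\section{Introduction}\label{sec:intro}
We study preconditioned gradient methods for the problem
\begin{equation}\label{eq:prob}
\min_{w\in\mathbb R^d}F(w),
\end{equation}
where $F$ is convex and $L$-smooth, as in regularized empirical risk minimization. A gradient method for \eqref{eq:prob} has to scale the coordinates and to choose a learning rate. The \OLD{} algorithm of Jahani et al.~\cite{oasis} automates both choices. It scales by an exponential average, with parameter $\beta_2$, of estimates of the Hessian diagonal. Its learning rate is a weighted-norm version of the rule of Malitsky and Mishchenko~\cite{mm20}.

The known guarantees are strong only when the preconditioner hardly moves. Let its eigenvalues lie in $[\alpha,\Gamma]$. For convex $F$, Theorem~4.6 of \cite{oasis} states that a weighted average $\hat w_k$ of the iterates satisfies
\begin{equation}\label{eq:old}
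F(\hat w_k)-F^*\le \frac{LC}{k}+2L(1-\beta_2)\Gamma\,\frac{Q_k}{k},
\end{equation}
where $C$ depends on the first steps and $Q_k\ge\sum_{i=1}^k\|w_i-w^*\|^2$. Even for bounded iterates, this gives convergence only to a neighborhood. For $\mu$-strongly convex $F$, put
\[
K:=\frac{\Gamma L}{\alpha\mu}.
\]
Theorem~4.9 of \cite{oasis} gives the rate $1-1/(2K^2)$ under a condition that implies $1-\beta_2\le 1/\big(4K^2(1+K^2/L)\big)$. When $L=1$, this bound is smaller than $1/(4K^4)$.

We determine how much of this weakness belongs to the analysis and how much to the method, and we repair both. The contributions are as follows.
\begin{itemize}
\item \textbf{\textit{Exact Convergence for Every Preconditioner.}} We introduce \NEW, which has the same cost and inputs as \OLD. Its $\mathcal O(1/k)$ bound has no residual (Theorem~\ref{thm:convex}), and its linear rate is $1-1/(4K)$ (Theorem~\ref{thm:strong}). Neither result restricts $\beta_2$ or the variation of the preconditioner.
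\item \textbf{\textit{A Provable Benefit of Scaling.}} Under an explicit condition on the noise of the Hessian estimates, the asymptotic rate of \NEW{} is governed by the condition number of the diagonally scaled Hessian (Theorem~\ref{thm:jacobi}). This can be arbitrarily smaller than $L/\mu$.
\item \textbf{\textit{A Sharp Threshold for the Original Method.}} Unmodified \OLD{} converges at the rate $1-1/(12K)$ when $1-\beta_2\le 1/(20K)$ (Theorem~\ref{thm:orig}). For every $\beta_2<1$, it cycles on some problem with $K=\mathcal O(1/(1-\beta_2))$ (Theorem~\ref{thm:cycle}). Removing the residual from \eqref{eq:old} therefore requires a change of algorithm.
\end{itemize}

\noindent{\bf Notation.} We write $W^*$ for the set of minimizers, $w^*$ for one of them, and $F^*=F(w^*)$. Let $g_k=\nabla F(w_k)$ and $\Delta_k=F(w_k)-F^*$. The preconditioner $\D k$ defines the norm $\|x\|_k=(x^T\D kx)^{1/2}$, with dual $\|x\|_k^*=(x^T\D k^{-1}x)^{1/2}$. Norms without a subscript are Euclidean or spectral, and $\odot$ is the entrywise product.

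\section{Related Work}\label{sec:related}
The methods analyzed here have the form
\begin{equation}\label{eq:generic}
w_{k+1}=w_k-\eta_k\D k^{-1}g_k .
\end{equation}

\noindent{\bf Diagonal Approximation.} Like AdaHessian~\cite{adahessian}, \OLD{} uses Hutchinson's estimator~\cite{bekas,dm}. With independent Rademacher vectors $z_k$ and a diagonal $D_0$, it sets
\begin{equation}\label{eq:D}
D_k=\beta_2D_{k-1}+(1-\beta_2)\diag\big(z_k\odot\nabla^2F(w_k)z_k\big),\qquad
(\D k)_{ii}=\max\{|(D_k)_{ii}|,\alpha\}.
\end{equation}
Sadiev et al.~\cite{sadiev} analyze this preconditioner without restricting $\beta_2$, but with learning rates chosen from the problem constants. They also point out the dependence on $\beta_2$ in the adaptive case. The methods of \cite{kunstner,gao} learn a diagonal preconditioner in a different way and compete with the best one. They evaluate the objective and may discard steps.

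\smallskip\noindent{\bf Adaptive Learning Rate.} With $\theta_0=+\infty$ and $\theta_k=\eta_k/\eta_{k-1}$, the learning rate of \OLD{} is
\begin{equation}\label{eq:oldrule}
\eta_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\eta_{k-1},\ \frac{\|w_k-w_{k-1}\|_k}{2\|g_k-g_{k-1}\|_k^*}\Big\}.
\end{equation}
The case $\D k=I$ is due to \cite{mm20}. Later work allows larger steps and proximal terms \cite{mm24,latafat,kagawa}, Bregman distances \cite{ou}, and acceleration \cite{lilan}. These results measure the distance to a solution in one fixed geometry. The usual extension of such arguments to a changing metric requires summable changes \cite{cv}, which \eqref{eq:D} does not provide for a fixed $\beta_2<1$. A line search handles arbitrary bounded preconditioners \cite[Appendix~A]{oasis}, at the price of trial evaluations.

The auto-conditioned methods of \cite{llx,yi} are close to ours in their analysis, which separates successful from unsuccessful steps. They also cover nonconvex problems. However, they use function values and a fixed geometry, and their learning rates never increase, so they stay tied to the largest curvature encountered. Controlling the step \emph{length} is a classical idea \cite{shor}, also used to stabilize the Barzilai--Borwein method \cite{burdakov}. Shrinking the step when the direction reverses goes back to Kesten~\cite{kesten}. Our rule combines these ideas with the curvature estimate of \cite{mm20}. We know of no earlier $\mathcal O(1/k)$ or $1-\Omega(1/K)$ guarantee for arbitrary bounded preconditioners that avoids problem constants, function values and trial steps.

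\section{\NEW}\label{sec:alg}
\subsection{The Learning Rate}
The first entry of \eqref{eq:oldrule} limits the growth of the learning rate. We replace it by the requirement that the step length $r_k=\|w_{k+1}-w_k\|_k$ does not increase for $k\ge1$. We also measure curvature in the metric in which the last step was taken:
\begin{equation}\label{eq:newrule}
L_k=\frac{\|g_k-g_{k-1}\|_{k-1}^*}{\|w_k-w_{k-1}\|_{k-1}},\qquad
r_k=\min\Big\{r_{k-1},\ \frac{\|g_k\|_{k-1}^*}{2L_k}\Big\},\qquad
\eta_k=\frac{r_k}{\|g_k\|_k^*}.
\end{equation}
Here $r_0=+\infty$, and the second entry of the minimum is $+\infty$ if $L_k=0$.

\begin{algorithm}[H]
\caption{\NEW}\label{alg:new}
{\bf Input:} $w_0$, $\eta_0>0$, $D_0$, $r_0=+\infty$
\begin{algorithmic}[1]
\STATE $w_1=w_0-\eta_0\D0^{-1}g_0$
\FOR{$k=1,2,\dots$}
\STATE Obtain $\D k$ from \eqref{eq:D}, or from any other scheme
\STATE Compute $r_k$ and $\eta_k$ from \eqref{eq:newrule}
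\STATE $w_{k+1}=w_k-\eta_k\D k^{-1}g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\D k=I$ and $k\ge2$, the rule reads $\eta_k=\min\{\eta_{k-1}\|g_{k-1}\|/\|g_k\|,\ 1/(2L_k)\}$. Thus the learning rate may grow as fast as the gradient shrinks. A step may increase $F$, but the next step is then less than half as long. The increases are therefore summable, however the metric changes.

\subsection{Initialization and Complexity}
As with \eqref{eq:oldrule}, we need $g_1\ne g_0$ for $\eta_1$ to be finite, and we assume this throughout. It holds for every $\eta_0$ if $F$ is strictly convex, and for all large $\eta_0$ otherwise. If a gradient vanishes, the method stops at a minimizer; we disregard this case. With \eqref{eq:D}, an iteration costs one gradient, one Hessian-vector product and $\mathcal O(d)$ further operations.

\section{Theoretical Analysis}\label{sec:theory}
We first treat \NEW{} and then the original learning rate. All proofs are in Appendix~\ref{app}.

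\begin{assumption}[Convex and smooth]\label{as:F}
$F\in C^2(\mathbb R^d)$ has a minimizer, and $0\preceq\nabla^2F(w)\preceq LI$ for all $w$.
\end{assumption}
\begin{assumption}[Strongly convex]\label{as:mu}
For some $\mu>0$, $\nabla^2F(w)\succeq\mu I$ for all $w$.
\end{assumption}
\begin{assumption}[Bounded preconditioners]\label{as:D}
Each $\D k$ is symmetric, and $\alpha I\preceq\D k\preceq\Gamma I$ with $\alpha>0$.
\end{assumption}

The matrices in Assumption~\ref{as:D} need not be diagonal, and they may be chosen adversarially. When they come from \eqref{eq:D}, we let $\Gamma\ge\alpha$ bound the absolute values of the entries of $D_0$ and of $z\odot\nabla^2F(w)z$, for all $w$ and all sign vectors $z$. The value $\max\{\alpha,\|D_0\|,\sqrt dL\}$ always qualifies \cite[Lemma~4.5]{oasis}. Since $D_k$ is an average and the truncation is $1$-Lipschitz, Assumption~\ref{as:D} then holds for every $\beta_2\in[0,1]$, and
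\begin{equation}\label{eq:drift}
\|\D k-\D{k-1}\|\le2(1-\beta_2)\Gamma .
\end{equation}

\subsection{The New Learning Rate}
The analysis uses a potential that contains no distance to the solution:
\[
\Phi_k:=F(w_k)-F^*+\frac L\alpha\,r_k^2,\qquad k\ge1 .
\]

\noindent{\bf Convex.} Our main theorem is the counterpart of \eqref{eq:old} without a residual.

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{as:F} and~\ref{as:D}, the iterates of \NEW{} satisfy $\Phi_{k+1}\le\Phi_k$ and $F(w_k)\to F^*$. Let $\bar w_k$ be an iterate of smallest gradient norm among $w_1,\dots,w_k$, and let
\[
R_k=\max\big\{\|w_2-w_1\|,\ \dist(w_1,W^*),\dots,\dist(w_k,W^*)\big\}.
\]
Then, for all $k\ge1$,
\[
\|\nabla F(\bar w_k)\|\le\frac{24\,\Gamma LR_k}{\alpha k},\qquad
F(\bar w_k)-F^*\le\frac{24\,\Gamma LR_k^2}{\alpha k}.
\]
\end{theorem}

\begin{remark}\label{rem:convex}
Theorem~\ref{thm:convex} has the following complements.
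\begin{enumerate}
\item Under the hypothesis $\|w_k-w^*\|^2\le B$, from which \cite{oasis} derives convergence to a neighborhood, we have $R_k^2\le4B$.
\item If $W^*$ is bounded, no hypothesis on the iterates is needed. In that case $R_k$ is at most the diameter of the compact set $\{F\le F^*+\Phi_1\}$.
\item If $\D k$ is constant, then $\|w_k-w^*\|_0^2\le\|w_1-w^*\|_0^2+\frac43r_1^2$ for all $k\ge1$, even if $W^*$ is unbounded.
\item Suppose that, for $k\ge2$, the entry $r_1(\|g_k\|_{k-1}^*/\|g_1\|_0^*)^{1/2}$ is added to the minimum in \eqref{eq:newrule}. The theorem remains true, and if $\sup_kR_k<\infty$, the last iterate also satisfies $F(w_k)-F^*=\mathcal O(1/k)$.
\end{enumerate}
\end{remark}

\noindent{\bf Strongly Convex.} Here the potential contracts at every step.

\begin{theorem}\label{thm:strong}
Under Assumptions~\ref{as:F}--\ref{as:D}, the iterates of \NEW{} satisfy $\Phi_{k+1}\le(1-\frac1{4K})\Phi_k$ for all $k\ge1$, and
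\[
F(w_k)-F^*\le\Big(1+\frac{K^2}2\Big)\Big(1-\frac1{4K}\Big)^{k-1}\big(F(w_1)-F^*\big).
\]
Conversely, for $F(w)=\frac12\|w\|^2$ on $\mathbb R^2$ and any learning-rate rule in \eqref{eq:generic}, there are preconditioners satisfying Assumption~\ref{as:D} for which $\Delta_{k+1}\ge(\frac{K-1}{K+1})^2\Delta_k$ for all $k$.
\end{theorem}

The converse is the classical worst case of steepest descent; compare \cite{knyazev}. It shows that the factor $\Gamma/\alpha$ is unavoidable for adversarial preconditioners.

\smallskip\noindent{\bf Benefit of Scaling.} The preconditioner \eqref{eq:D} behaves better than this worst case. Let $H=\nabla^2F(w^*)$, and let $J$ be the diagonal matrix with $J_{ii}=\max\{H_{ii},\alpha\}$. Denote the condition number of $J^{-1/2}HJ^{-1/2}$ by $\kappa_J$, and the relative variance of Hutchinson's estimator by
\[
\nu^2=\max_i\ J_{ii}^{-2}\sum_{j\ne i}H_{ij}^2 .
\]

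\begin{theorem}\label{thm:jacobi}
Under Assumptions~\ref{as:F} and~\ref{as:mu}, run \NEW{} with \eqref{eq:D} and a fixed $\beta_2\in[0,1)$ such that $32(1-\beta_2)\nu^2\log(24dK^2)\le1$. Then, almost surely,
\[
\limsup_{k\to\infty}\big(F(w_k)-F^*\big)^{1/k}\le\exp\Big(-\frac1{16\kappa_J}\Big).
\]
\end{theorem}

If $\alpha\le\min_iH_{ii}$, then $\kappa_J$ is within a factor $d$ of the best condition number attainable by diagonal scaling \cite{sluis}. If $H$ is also diagonal, every $\beta_2<1$ gives the rate $e^{-1/16}$, whatever the value of $L/\mu$.

\subsection{The Original Learning Rate}
We now consider \OLD{} itself, that is, \eqref{eq:generic}--\eqref{eq:oldrule}, with the potential of \cite[Theorem~4.9]{oasis}:
\[
\Psi^{k+1}=\|w_{k+1}-w^*\|_k^2+\tfrac12\|w_{k+1}-w_k\|_k^2+2\eta_k(1+\theta_k)\Delta_k .
\]

\begin{theorem}\label{thm:orig}
Under Assumptions~\ref{as:F} and~\ref{as:mu}, if $1-\beta_2\le\frac1{20K}$, then the iterates of \OLD{} satisfy $\Psi^{k+1}\le(1-\frac1{12K})\Psi^k$ for all $k\ge2$.
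\end{theorem}

This condition on $\beta_2$ is optimal up to a constant factor.

\begin{theorem}\label{thm:cycle}
There is an absolute constant $C_0$ with the following property. For every $\beta_2\in[0,1)$, there are a dimension $d$, a function $F$ satisfying Assumptions~\ref{as:F} and~\ref{as:mu}, and inputs $\alpha,w_0,\eta_0,D_0$, with $K\le C_0/(1-\beta_2)$, such that the iterates of \OLD{} are periodic for every realization of $(z_k)$. They satisfy $\inf_kF(w_k)>F^*$, and the averages in \eqref{eq:old} satisfy $\lim_kF(\hat w_k)>F^*$.
\end{theorem}

Malitsky and Mishchenko~\cite{mm24} showed that their method can diverge if the first entry of \eqref{eq:oldrule} is deleted. In Theorem~\ref{thm:cycle} both entries are present, and the failure comes from the slow motion of the metric.

\section{Final Remarks}
The learning rate of \OLD{} is safe in the worst case only if the preconditioner is averaged over order $K$ iterations. Bounding the step length removes this restriction at no extra oracle cost, and the learning rate can still grow to match the scaled curvature near the solution.

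The results concern exact gradients and globally smooth convex functions, and we report no experiments. Since \NEW{} never lengthens its steps, it may be slower than \OLD{} on long flat regions. Questions left open include: (1) allowing the step length to grow under the same guarantees; (2) stochastic gradients and nonconvex objectives; and (3) whether the threshold of Theorem~\ref{thm:cycle} is attained in a fixed dimension, as our example has $d$ of order $1/(1-\beta_2)$.

\appendix
\section{Theoretical Results and Proofs}\label{app}

\subsection{Lemmas Regarding a Single Step of \NEW}
Put $\bar L=L/\alpha$ and $\bar\mu=\mu/\Gamma$, with $\bar\mu=0$ in the convex case. Write
\[
q_k=\|g_k\|_k^*,\qquad p_k=\|g_k\|_{k-1}^*,\qquad \Phi_k^b=\Delta_k+br_k^2,
\]
so that $\Phi_k=\Phi_k^{\bar L}$. For $0\le a\le b$, call step $k$ \emph{$(a,b)$-regular} if $a\D k\preceq\nabla^2F\preceq b\D k$ on the convex hull of $w_k$, $w_{k+1}$ and $w^*$. Every step is $(\bar\mu,\bar L)$-regular.

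Let $s=w_{k+1}-w_k$ be a regular step. The standard inequalities for smooth and strongly convex functions, in the variable $\D k^{1/2}w$, give
\begin{gather}
\|g_{k+1}-g_k\|_k^*\le b\|s\|_k,\qquad
\langle g_{k+1}-g_k,s\rangle\ge a\|s\|_k^2,\qquad
\Delta_{k+1}\le\Delta_k+\langle g_k,s\rangle+\tfrac b2\|s\|_k^2,\label{eq:std}\\
q_k^2\ge2a\Delta_k,\qquad p_{k+1}^2\ge2a\Delta_{k+1}.\label{eq:PL}
\end{gather}

\begin{lemma}\label{lem:step}
Let step $k\ge1$ be $(a,b)$-regular.
\begin{enumerate}
\item[(i)] $\Phi_k^b-\Phi_{k+1}^b\ge\max\{\frac12r_kq_k,\ \frac14(r_kq_k+ar_k^2)\}$.
\item[(ii)] Either $r_{k+1}=r_k$ and $\Delta_{k+1}\le\Delta_k-\frac12r_kq_k$, or else $p_{k+1}\le2br_{k+1}$.
\item[(iii)] If $a\Delta_k\le2b^2r_k^2$, then $\Phi_{k+1}^b\le(1-\frac a{4b})\Phi_k^b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Abbreviate $r=r_k$, $q=q_k$, $p=p_{k+1}$ and $e=\|g_{k+1}-g_k\|_k^*$. The step is $s=-(r/q)\D k^{-1}g_k$, so $\|s\|_k=r$ and $\langle g_k,s\rangle=-rq$. Rule \eqref{eq:newrule} reads $r_{k+1}=r\min\{1,p/(2e)\}$.

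Suppose that $p\ge e$. Convexity and polarization give
\begin{equation}\label{eq:good}
\Delta_{k+1}-\Delta_k\le\langle g_{k+1},s\rangle=-\frac r{2q}(p^2+q^2-e^2)\le-\frac12rq .
\end{equation}
By \eqref{eq:std}, we also have $ar^2\le\langle g_{k+1}-g_k,s\rangle\le\frac12rq$. As $r_{k+1}\le r$, part (i) follows in this case.

Suppose that $p<e$. Then $r_{k+1}<r/2$, and the last inequality in \eqref{eq:std} gives
\[
\Phi_k^b-\Phi_{k+1}^b\ge rq-\tfrac12br^2+\tfrac34br^2=rq+\tfrac14br^2 .
\]
This completes (i).

If $r_{k+1}=r$, then $p\ge2e$ and \eqref{eq:good} applies. Otherwise $r_{k+1}=rp/(2e)\ge p/(2b)$, because $e\le br$. This proves (ii).

The hypothesis of (iii) and \eqref{eq:PL} give $rq\ge a\Delta_k/b$. By (i), the potential then decreases by at least $\frac a{4b}(\Delta_k+br^2)$.
\end{proof}

\begin{lemma}\label{lem:anchor}
For every $k\ge1$ there is $j\in\{1,\dots,k\}$ with $p_j\le2\bar Lr_k$ and $\Delta_k\le\Delta_j$.
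\end{lemma}
\begin{proof}
For $k=1$, we have $r_1=p_1/(2L_1)$ and $L_1\le\bar L$. To pass from $k$ to $k+1$, apply Lemma~\ref{lem:step}(ii). Keep $j$ under the first alternative, and take $j=k+1$ under the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
Lemma~\ref{lem:step}(i) gives
\begin{equation}\label{eq:dec}
\delta_i:=\Phi_i-\Phi_{i+1}\ge\tfrac12r_iq_i .
\end{equation}
Fix $k$, and put $R=\sqrt\Gamma R_k$ and $m=\|\nabla F(\bar w_k)\|/\sqrt\Gamma$. For $1\le i\le k$, both $p_i$ and $q_i$ are at least $\|g_i\|/\sqrt\Gamma$, and convexity gives $\Delta_i\le\|g_i\|R_k$. Together with Lemma~\ref{lem:anchor}, this yields
\begin{equation}\label{eq:lower}
q_i\ge\max\{m,\Delta_i/R\},\qquad 2\bar Lr_i\ge\max\{m,\Delta_i/R\}.
\end{equation}
Smoothness gives $\Delta_1\le\frac12LR_k^2$ and $\|g_1\|\le LR_k$, and we have $r_1\le R$. Hence $\Phi_1\le\frac32\bar LR^2$ and $m\le\bar LR$. We divide the indices $i\le k$ into three classes.
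\begin{enumerate}
\item[(a)] \emph{$\Phi_i\le2mR$.} By \eqref{eq:dec} and \eqref{eq:lower}, $\delta_i\ge m^2/(4\bar L)$. So there are at most $8\bar LR/m$ such indices.
\item[(b)] \emph{$\Phi_i>2mR$ and $\Delta_i\ge\Phi_i/2$.} The second condition gives $\delta_i\ge\Delta_i^2/(4\bar LR^2)\ge\Phi_i^2/(16\bar LR^2)$, and hence
\begin{equation}\label{eq:recip}
\frac1{\Phi_{i+1}}-\frac1{\Phi_i}\ge\frac1{16\bar LR^2}.
\end{equation}
At the last index of the class, $1/\Phi_i<1/(2mR)$. So there are at most $1+8\bar LR/m$ such indices.
\item[(c)] \emph{The remaining indices, for which $\bar Lr_i^2>\Phi_i/2$.} Here $\delta_i\ge\frac m2\sqrt{\Phi_i/(2\bar L)}$, so
\[
\sqrt{\Phi_i}-\sqrt{\Phi_{i+1}}\ge\frac{\delta_i}{2\sqrt{\Phi_i}}\ge\frac m{4\sqrt{2\bar L}}.
\]
There are at most $4\sqrt{2\bar L\Phi_1}/m\le7\bar LR/m$ such indices.
\end{enumerate}
Adding the counts gives $k\le1+23\bar LR/m\le24\bar LR/m$, which is the gradient bound. The objective bound follows from $F(\bar w_k)-F^*\le\|\nabla F(\bar w_k)\|R_k$.

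It remains to prove $\Delta_k\to0$ without assuming that $R_k$ is bounded. Since $\Phi_k$ and $r_k$ are nonincreasing, $\Delta_k$ has a limit. Put
\[
\rho_k=\sqrt\Gamma\Big(\|w_1-w^*\|+\alpha^{-1/2}\sum_{i=1}^kr_i\Big)\ge\sqrt\Gamma R_k .
\]
By \eqref{eq:lower}, $\Delta_k\le2\bar L\rho_kr_k$ and $\Delta_k\le\rho_kq_k$. If $\sum r_k<\infty$, the first inequality shows that the limit is zero. Otherwise $\sum r_k/\rho_k=\infty$ by the Abel--Dini theorem, while $\sum r_k\Delta_k/\rho_k\le\sum r_kq_k\le2\Phi_1$. Again the limit is zero.\qed

\subsection{Proof of Remark~\ref{rem:convex}}
Item 1 is immediate. For item 2, use $\Delta_k\le\Phi_1$ and the fact that a convex function with a nonempty bounded solution set has bounded sublevel sets.

For item 3, convexity gives
\[
\|w_{k+1}-w^*\|_0^2\le\|w_k-w^*\|_0^2-2r_k\Delta_k/q_k+r_k^2 .
\]
When \eqref{eq:good} holds, $\Delta_k\ge\frac12r_kq_k$ and the distance does not increase. Every other step at least halves $r_k$, so these steps contribute at most $\frac43r_1^2$ in total.

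For item 4, the proof of Lemma~\ref{lem:step}(i) is unaffected by the new entry. Suppose that this entry is selected and $r_{k+1}<r_k$. Then $p_{k+1}<p_1$, so $r_{k+1}\ge r_1p_{k+1}/p_1\ge p_{k+1}/(2\bar L)$. Thus Lemma~\ref{lem:step}(ii) still holds with $b=\bar L$, and Lemma~\ref{lem:anchor} and Theorem~\ref{thm:convex} follow as before.

Now let $R=\sqrt\Gamma\sup_kR_k$. The gradient bound gives
\[
\bar Lr_k^2\le\frac{\bar Lr_1^2}{p_1}\min_{i\le k}p_i\le\frac Ak,\qquad A:=\frac{24\bar L^2Rr_1^2}{p_1}\sqrt{\frac\Gamma\alpha}.
\]
If $\Phi_k>4A/k$, then every $i\in[k/2,k]$ has $\Delta_i\ge\Phi_i/2$ and so satisfies \eqref{eq:recip}. In either case, $\Delta_{k+1}\le\Phi_{k+1}\le\max\{4A,32\bar LR^2\}/k$.\qed

\subsection{Proof of Theorem~\ref{thm:strong}}
Lemma~\ref{lem:anchor} and \eqref{eq:PL} give, for every $k\ge1$,
\begin{equation}\label{eq:inv}
\bar\mu\Delta_k\le\bar\mu\Delta_j\le\tfrac12p_j^2\le2\bar L^2r_k^2 .
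\end{equation}
Since $K=\bar L/\bar\mu$, the contraction follows from Lemma~\ref{lem:step}(iii). Also $L_1\ge\bar\mu$ by \eqref{eq:std}, and $p_1^2\le2\bar L\Delta_1$ by smoothness. Hence $\bar Lr_1^2\le\frac12K^2\Delta_1$, which gives the stated constant.

For the converse, $K=\Gamma/\alpha$. Given $w_k\neq0$, choose an orthonormal basis in which $w_k$ is proportional to $(1,\sqrt K)$, and let $\D k=\diag(\alpha,\Gamma)$ in that basis. The search direction is proportional to $(\sqrt K,1)$. The sine of its angle with $w_k$ is $\frac{K-1}{K+1}$, so $\|w_{k+1}\|\ge\frac{K-1}{K+1}\|w_k\|$ for every $\eta_k$.\qed

\subsection{Proof of Theorem~\ref{thm:jacobi}}
We first show that the method profits from any long run of good preconditioners.

\begin{lemma}\label{lem:window}
Let $0<\bar\mu\le a\le b\le\bar L$ and $t\ge1$. If steps $t,\dots,t+T-1$ are $(a,b)$-regular, then
\[
\Phi_{t+T}\le K\exp\Big(-\frac a{4b}(T-4K-1)\Big)\Phi_t .
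\]
\end{lemma}
\begin{proof}
Let $P(k)$ be the statement $a\Delta_k\le2b^2r_k^2$. The first alternative of Lemma~\ref{lem:step}(ii) preserves $P$, and the second implies $P(k+1)$ by \eqref{eq:PL}. So once $P$ holds, it holds for the rest of the run.

Suppose that $P$ fails at $t+1,\dots,t+\ell$, where $\ell\le T$. Then steps $t,\dots,t+\ell-1$ all follow the first alternative. By \eqref{eq:PL}, each of them lowers $\sqrt{\Delta_k}$ by at least $r_tq_k/(4\sqrt{\Delta_k})\ge r_t\sqrt{2a}/4$. By \eqref{eq:inv}, $\sqrt{\Delta_t}\le\bar Lr_t\sqrt{2/\bar\mu}$. Hence $\ell\le4\bar L/\sqrt{a\bar\mu}\le4K$.

Lemma~\ref{lem:step}(iii) therefore applies to all but at most $4K+1$ steps of the run, and $\Phi^b$ does not increase on the others. Finally, $\Phi_k^b\le\Phi_k\le K\Phi_k^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jacobi}]
Extend $(z_k)$ to an independent two-sided sequence, and define the stationary ergodic process
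\[
\tilde D_k=(1-\beta_2)\sum_{j\ge0}\beta_2^j\diag(z_{k-j}\odot Hz_{k-j}).
\]
Theorem~\ref{thm:strong} gives $w_k\to w^*$. Hence $D_k-\tilde D_k=\beta_2(D_{k-1}-\tilde D_{k-1})+o(1)$, and so $D_k-\tilde D_k\to0$.

Call $k$ \emph{bad} if $|(\tilde D_k)_{ii}-H_{ii}|>J_{ii}/4$ for some $i$. For fixed $i$, the products $(z_k)_i(z_k)_l$, over all $k$ and all $l\ne i$, are independent signs. Thus $(\tilde D_k)_{ii}-H_{ii}$ is a Rademacher series of variance at most $(1-\beta_2)\nu^2J_{ii}^2$. By Hoeffding's inequality,
\[
\mathbb P(k\text{ is bad})\le2d\exp\Big(-\frac1{32(1-\beta_2)\nu^2}\Big)\le\frac1{12K^2};
\]
if $\nu=0$, no index is bad. Let $N_k$ count the bad indices in $[1,k]$. By the ergodic theorem, $\limsup N_k/k\le1/(12K^2)$ almost surely.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $J^{-1/2}HJ^{-1/2}$. They lie in $[\bar\mu,\bar L]$, because $\alpha I\preceq J\preceq\Gamma I$. Put $a=\max\{\bar\mu,\frac34\lambda_-\}$ and $b=\min\{\bar L,\frac32\lambda_+\}$, so that $b/a\le\min\{K,2\kappa_J\}$. Truncation is $1$-Lipschitz, so at indices that are not bad,
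\[
(\tfrac34-o(1))J\preceq\D k\preceq(\tfrac54+o(1))J .
\]
Since $\frac34<\frac45$, $\frac32>\frac43$ and $\nabla^2F$ is continuous, all such steps from some index $k_0\ge1$ on are $(a,b)$-regular.

Between $k_0$ and $k$, these steps form at most $N_k+1$ runs. Apply Lemma~\ref{lem:window} to each run, and use the monotonicity of $\Phi$ at the bad steps. This gives
\[
\log\frac{\Phi_k}{\Phi_{k_0}}\le-\frac a{4b}\Big(k-k_0-(N_k+1)(4K+2+4K\log K)\Big).
\]
As $4K+2+4K\log K\le6K^2$, we obtain $\limsup\frac1k\log\Phi_k\le-\frac a{8b}\le-\frac1{16\kappa_J}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orig}}
As observed in \cite{mm24} for a fixed metric, monotonicity of the gradient leaves some room in the basic inequality of \cite{mm20}. We use this room to absorb the change of metric.

Fix $k\ge2$, and write $s_k=w_k-w_{k-1}$. The second entry of \eqref{eq:oldrule} is at least $\alpha/(2L)$, so by induction $\eta_j\ge\alpha/(2L)$ for all $j\ge1$. By \eqref{eq:drift},
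\begin{equation}\label{eq:smalldrift}
\|\D k-\D{k-1}\|\le\frac{\alpha\mu}{10L}\le\frac\alpha{10}.
\end{equation}
Hence $\rho_i=(\D{k-1})_{ii}/(\D k)_{ii}$ lies in $[\frac{10}{11},\frac{11}{10}]$, and $|1-\rho_i|\le\sqrt{\rho_i}/10$. Define
\[
u=\eta_k\D{k-1}^{-1/2}(g_k-g_{k-1}),\qquad y=-\eta_k\D{k-1}^{-1/2}g_{k-1}=\theta_k\D{k-1}^{1/2}s_k .
\]
Then $\|s_{k+1}\|_k^2=\sum_i\rho_i(u_i-y_i)^2$. Rule \eqref{eq:oldrule} gives $\sum_i\rho_iu_i^2\le\frac14\|s_k\|_k^2\le\frac{11}{40}\|s_k\|_{k-1}^2$. Convexity gives
\[
\langle u,y\rangle\ge0,\qquad \langle y-u,y\rangle=-\eta_k\theta_k\langle g_k,s_k\rangle\le\eta_k\theta_k(\Delta_{k-1}-\Delta_k).
\]
Strong convexity gives $\|y\|^2\ge\eta_k\theta_k\eta_{k-1}\cdot2\mu\Delta_{k-1}/\Gamma\ge\eta_k\theta_k\Delta_{k-1}/K$. Adding $\langle u,y\rangle\ge0$ and using $3|1-\rho_i||u_iy_i|\le\frac3{20}(\rho_iu_i^2+y_i^2)$, we find
\begin{align*}
\tfrac32\|s_{k+1}\|_k^2-2\langle y-u,y\rangle
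&\le\sum_i\Big[\tfrac32\rho_iu_i^2+3(1-\rho_i)u_iy_i+(\tfrac32\rho_i-2)y_i^2\Big]\\
&\le\tfrac{33}{20}\sum_i\rho_iu_i^2-\tfrac15\|y\|^2 .
\end{align*}
Since $\frac{33}{20}\cdot\frac{11}{40}\le\frac{11}{24}$, it follows that
\begin{equation}\label{eq:one}
\tfrac32\|s_{k+1}\|_k^2+2\eta_k\theta_k\Delta_k\le\tfrac{11}{24}\|s_k\|_{k-1}^2+\big(1-\tfrac1{10K}\big)2\eta_k\theta_k\Delta_{k-1}.
\end{equation}
Next, expand the squared distance, and use strong convexity, \eqref{eq:smalldrift} and $\mu\eta_k\ge\alpha\mu/(2L)$:
\begin{align}
\|w_{k+1}-w^*\|_k^2-\|s_{k+1}\|_k^2+2\eta_k\Delta_k
&\le\|w_k-w^*\|_k^2-\mu\eta_k\|w_k-w^*\|^2\notag\\
&\le\big(1-\tfrac2{5K}\big)\|w_k-w^*\|_{k-1}^2.\label{eq:two}
\end{align}
The left sides of \eqref{eq:one} and \eqref{eq:two} add up to $\Psi^{k+1}$. By \eqref{eq:oldrule}, $\eta_k\theta_k\le\eta_{k-1}(1+\theta_{k-1})$. As $K\ge1$, the right sides add up to at most $(1-\frac1{12K})\Psi^k$.\qed

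\subsection{Proof of Theorem~\ref{thm:cycle}}
We construct a periodic orbit and then interpolate a function through it, a strategy also used in \cite{goujaud}. The function is separable, so Hutchinson's estimator is exact.

Two main coordinates take turns. While one descends with a growing learning rate, the other has a small weight in the metric and is thrown far from its optimum. The learning rate then collapses, and auxiliary coordinates keep it small while the two weights are exchanged.

Throughout, $\eps>0$ is a sufficiently small absolute constant. The constants in $\mathcal O(\cdot)$ do not depend on $\eps$, on $\beta_2$, or on any index. Until Step~6, $\eta_k$ and $\theta_k$ denote periodic sequences that we define.

\medskip\noindent{\bf Step 1: learning rates.}
Let $n=\lceil\eps^{-2}/(1-\beta_2)\rceil$, and put
\[
\theta_1=\tfrac12,\qquad\theta_2=\tfrac34,\qquad\theta_3=\dots=\theta_n=1,\qquad\theta_k=\sqrt{1+\theta_{k-1}}\in[\sqrt2,1.62]\quad(n<k<N),
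\]
where $N$ is the least integer with $\theta_1\cdots\theta_{N-1}\ge n/\eps$. For small $\eps$, $N\ge n+4$. Let $\tau=(\theta_1\cdots\theta_{N-1})^{-1}\in[\frac\eps{2n},\frac\eps n]$, and let $\eta_k=\tau\theta_1\cdots\theta_k$ for $0\le k<N$.

Extend $\eta_k$ and $\theta_k=\eta_k/\eta_{k-1}$ to $\mathbb Z$ with period $N$. Then $\eta_{N-1}=1$, $\eta_0=\theta_0=\tau$, and $\frac38\tau\le\eta_k\le1$. Put $\lambda=6/(\eps\tau)$. Since $N>n\ge\eps^{-2}$, we have
\begin{equation}\label{eq:tiny}
\eps^{N-2}=\mathcal O(\tau^2),\qquad \tau\le\eps^3 .
\end{equation}

A \emph{track} is a periodic sequence of positions $x_k\in\mathbb R$ and weights $h_k\in[\eps,1]$; each track will become one coordinate. Its steps, gradients and \emph{slacks} are
\begin{gather}
s_k=x_k-x_{k-1},\qquad\gamma_k=-h_ks_{k+1}/\eta_k,\notag\\
\sigma_k=h_ks_k^2-\frac{4\eta_k^2(\gamma_k-\gamma_{k-1})^2}{h_k}
=h_k\Big[s_k^2-4\Big(s_{k+1}-\theta_k\frac{h_{k-1}}{h_k}s_k\Big)^2\Big].\label{eq:slack}
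\end{gather}
If the slacks of all coordinates sum to zero, the second entry of \eqref{eq:oldrule} equals $\eta_k$. If their sum is positive, that entry exceeds $\eta_k$. All our tracks have $h_{k-1}/h_k\le2$, so
\begin{equation}\label{eq:crude}
|\sigma_k|=\mathcal O\big(h_k\max\{x_{k-1}^2,x_k^2,x_{k+1}^2\}\big).
\end{equation}
Call $k$ \emph{dormant} for a track if $\gamma_k=\lambda x_k$, that is, $x_k=x_{k+1}/(1-\lambda\eta_k/h_k)$. As $\lambda\eta_k\ge2/\eps$, the position $x_k$ then has the opposite sign to $x_{k+1}$, and $|x_k|\le\eps|x_{k+1}|$.

\medskip\noindent{\bf Step 2: the main tracks.}
The first main track has period $2N$. Its weights are
\[
h_0=\eps,\qquad h_k=\eps^{(n-k)/(n-1)}\ \ (1\le k\le n),\qquad h_k=1\ \ (n\le k<N),\qquad h_{k+N}=\eps/h_k .
\]
In particular, $h_N=h_{N+1}=1$ and $h_{-1}=h_0=h_1=\eps$. For small $\eps$,
\begin{equation}\label{eq:slow}
|h_k/h_{k-1}-1|\le\eps^{-1/(n-1)}-1\le\eps(1-\beta_2).
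\end{equation}
Its positions are defined backwards from $x_N=-\frac25$ and $x_{N-1}=\frac12$.
\begin{itemize}
\item For $k=N-2,\dots,0$, require $\gamma_k=1+\eps x_k$. This means $x_k=(x_{k+1}+t_k)/(1-\eps t_k)$, where $t_k=\eta_k/h_k\le1$. Since $\sum_{k=0}^{N-1}t_k\le6$, we get $\frac12<x_{N-2}<\dots<x_0\le7$.
\item Let $k=-1,\dots,1-N$ be dormant. Then $|x_{-m}|\le7\eps^m$ for $0\le m<N$.
\end{itemize}
The second main track is the first one shifted by $N$. Their combined slack $S_k=\sigma_k+\sigma_{k-N}$ has period $N$.

Define $T_k=\eta_{k-1}^2/h_k$ for $1\le k\le N$, and extend it with period $N$. Then $T_N=1$, $T_1=\tau^2/\eps$, $T_{N-1}\ge0.38$, and $T_{k+1}\le3T_k$ for all $k$. We claim that
\begin{equation}\label{eq:S}
S_k=(1+\mathcal O(\eps))T_k\ \ (1\le k\le N-2),\qquad
S_{N-1}=T_{N-1}-0.04+\mathcal O(\eps),\qquad S_N=0.17+\mathcal O(\eps).
\end{equation}

Consider first the terms $\sigma_k$. For $1\le k\le N-2$, we have $\gamma_k-\gamma_{k-1}=\eps s_k$, so $\sigma_k=h_ks_k^2(1-4\eps^2t_k^2)=(1+\mathcal O(\eps))T_k$. Since $\gamma_{N-1}=0.9$ and $\gamma_{N-2}=1+\mathcal O(\eps)$, we have $\sigma_{N-1}=T_{N-1}-0.04+\mathcal O(\eps)$. Since $s_N=-0.9$, $s_{N+1}=0.4+\mathcal O(\eps)$ and $\theta_N=\tau$, we have $\sigma_N=0.81-0.64+\mathcal O(\eps)$.

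It remains to check that $\sigma_{k-N}=\mathcal O(\eps)T_k$ for $1\le k\le N$. For $k=N-1$ and $k=N$, this follows from \eqref{eq:crude} and $h_{-1}=h_0=\eps$. For $k=N-m$ with $2\le m\le N-2$, \eqref{eq:crude} gives $\sigma_{-m}=\mathcal O(\eps^{2m-2})$, while $T_k\ge3^{-m}$. For $k=1$, the choice $\theta_1=\frac12$ causes a cancellation in \eqref{eq:slack}. By \eqref{eq:tiny},
\[
\sigma_{1-N}=\sigma_{N+1}=4s_{N+2}(s_{N+1}-s_{N+2})=\mathcal O(\eps^{N-2})=\mathcal O(\eps)T_1 .
\]
This proves \eqref{eq:S}. It follows that $S_k>0$ and
\begin{equation}\label{eq:ratios}
S_{k+m}/S_k=\mathcal O(3^m)\quad(m\ge0),\qquad S_{k+1}/S_k=(1+\mathcal O(\eps))\theta_k^2\quad(1\le k\le N-3).
\end{equation}

\medskip\noindent{\bf Step 3: the auxiliary tracks.}
For $j=0,\dots,n$, track $j$ has period $N$ and weights equal to $1$. Its position at time $j$ is $1$, and it is dormant at times $j-1,\dots,j-N+1$. Thus its position at time $j-m$ is at most $\eps^m$ in absolute value, for $0\le m<N$. Denote its slack at time $k$ by $-c_k^j$. By \eqref{eq:slack} and \eqref{eq:crude},
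\begin{equation}\label{eq:c}
\begin{aligned}
c_{j-1}^j&=4+\mathcal O(\eps),&\qquad c_j^j&=4(1+\theta_j)^2-1+\mathcal O(\eps),\\
c_{j+1}^j&=4\theta_{j+1}^2-1+\mathcal O(\eps^{N-2}),& c_{j-m}^j&=\mathcal O(\eps^{2m-2})\quad(2\le m\le N-2).
\end{aligned}
\end{equation}
Up to $\mathcal O(\eps)$, the value of $c_j^j$ is $3$, $8$ and $\frac{45}4$ for $j=0,1,2$, and it is $15$ for $j\ge3$.

\medskip\noindent{\bf Step 4: choosing the amplitudes.}
Multiply the positions of track $j$ by $(u_jS_j/c_j^j)^{1/2}$, with $u_j>0$ to be chosen. The total slack of all $n+3$ tracks at time $k$ is then
\[
S_k\Big(1-\sum_{j=0}^nM_{kj}u_j\Big),\qquad M_{kj}=\frac{c_k^jS_j}{c_j^jS_k},\qquad M_{jj}=1 .
\]
Fix $k\in\{0,\dots,N-1\}$. By \eqref{eq:ratios} and \eqref{eq:c}, the entries with $j\not\equiv k-1,k,k+1\pmod N$ have total absolute value $\mathcal O(\sum_{m\ge2}3^m\eps^{2m-2})=\mathcal O(\eps^2)$. The two neighboring entries follow from \eqref{eq:S}--\eqref{eq:c}. Up to $\mathcal O(\eps)$ they are as follows, where a dash means that there is no such track.
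\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccccccc}
\toprule
$k$&$0$&$1$&$2$&$3$&$4,\dots,n-1$&$n$&$n+1$&$N-1$\\
\midrule
$j\equiv k-1$&--&$0$&$\frac58$&$\frac{64}{135}$&$\frac15$&$\frac15$&$\frac7{15}$&--\\
$j\equiv k+1$&$0$&$\frac4{45}$&$\frac3{20}$&$\frac4{15}$&$\frac4{15}$&--&--&in $(0,\frac23]$\\
\bottomrule
\end{tabular}
\end{center}
For $n+2\le k\le N-2$, neither neighbor exists. The zero at $k=0$ uses $S_1/S_0=\mathcal O(\tau^2/\eps)$. The zero at $k=1$ uses $4\theta_1^2-1=0$ and \eqref{eq:tiny}. The last entry is at most $(4\cdot0.17)/(3\cdot0.34)$.

The largest column sum in the table is $\frac{31}{40}$. Hence, for small $\eps$ and every $k$, we have $\sum_{j\ne k}|M_{kj}|\le\frac45$, and the negative entries contribute only $\mathcal O(\eps)$. The map
\[
u\mapsto\Big(1-\sum_{j\ne k}M_{kj}u_j\Big)_{k=0}^n
\]
is therefore a contraction in the maximum norm, and it sends $[0,1.1]^{n+1}$ into $[0.12,1.1]^{n+1}$. We take $u$ to be its fixed point. Then:
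\begin{itemize}
\item for $0\le k\le n$, the total slack is zero and $\theta_k\le1\le\sqrt{1+\theta_{k-1}}$;
\item for $n<k<N$, the total slack is at least $0.12\,S_k>0$ and $\theta_k=\sqrt{1+\theta_{k-1}}$.
\end{itemize}
The main tracks move at every step, so the quotient in \eqref{eq:oldrule} has a nonzero numerator. Thus the positions, gradients and weights satisfy \eqref{eq:oldrule} at all times.

\medskip\noindent{\bf Step 5: interpolation.}
For each track, consider the origin and the points $(x_k,\gamma_k)$ of one period. We check that their abscissas are distinct and that the slopes between consecutive points lie in $[\eps,\lambda]$. The scaling in Step~4 does not change slopes, so we ignore it. The origin and the dormant points are distinct, have abscissas $\mathcal O(\eps)$, and lie on a line of slope $\lambda$.

For auxiliary track $j$, the only other point is $(1,(1+\mathcal O(\eps))/\eta_j)$. Its left neighbor is the point at time $j-2$, whose ordinate is $\mathcal O(\eps)/\eta_{j-2}=\mathcal O(\eps)/\eta_j$. The last slope is therefore $(1+\mathcal O(\eps))/\eta_j\in[\eps,\lambda]$.

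For a main track, the dormant ordinates are at most $|\gamma_{-1}|=\eps(x_0-x_{-1})=\mathcal O(\eps)$ in absolute value, and $\gamma_N=-(\frac25+\mathcal O(\eps))/\tau$. From left to right come $x_N$, then the dormant points and the origin, then $x_{N-1},x_{N-2},\dots,x_0$. The successive slopes are
\[
\frac{1+\mathcal O(\eps)}\tau,\qquad\lambda,\dots,\lambda,\qquad\frac95+\mathcal O(\eps),\qquad\frac{0.1+\mathcal O(\eps)}{\eta_{N-2}},\qquad\eps,\dots,\eps,
\]
and all of them lie in $[\eps,\lambda]$.

For each track, prescribe the second derivatives
\begin{equation}\label{eq:hess}
f''(0)=\lambda,\qquad f''(x_k)=\lambda\,\frac{h_k-\beta_2h_{k-1}}{1-\beta_2}.
\end{equation}
By \eqref{eq:slow}, these values lie in $[\eps\lambda/2,2\lambda]\subset[\eps,2\lambda]$. Between consecutive abscissas, extend $f''$ continuously with values in $[\eps/2,3\lambda]$, so that its mean equals the slope found above. A constant joined to the endpoint values by sufficiently short linear pieces achieves this. Extend $f''$ by constants on the two unbounded intervals. Integrating twice with $f'(0)=0$ gives $f\in C^2(\mathbb R)$ with $f'(x_k)=\gamma_k$.

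Let $F(w)=\sum_{i=1}^{n+3}f_i(w^{(i)})$, where the coordinate $w^{(i)}$ and the function $f_i$ belong to the $i$th track. Then $w^*=0$. The Hessian is diagonal, so $\diag(z\odot\nabla^2F(w)z)=\nabla^2F(w)$ for every sign vector $z$. We may take $\mu=\eps/2$, $L=\Gamma=3\lambda$ and $\alpha=\eps\lambda$. Since $\lambda\le12n/\eps^2$ and $n\le2\eps^{-2}/(1-\beta_2)$,
\[
K=\frac{18\lambda}{\eps^2}\le\frac{C_0}{1-\beta_2},\qquad C_0:=432\,\eps^{-6}.
\]

\medskip\noindent{\bf Step 6: the run of \OLD.}
Start \OLD{} at the positions of time $-1$. Let its initial learning rate be $\lambda\eta_{-1}$, and let $D_0$ be $\lambda$ times the diagonal matrix of the weights at time $-1$. By induction, iteration $k+1$ has the positions of time $k$, the preconditioner $\lambda$ times the weights of time $k$, and the learning rate $\lambda\eta_k$.

Indeed, \eqref{eq:hess} reproduces the update \eqref{eq:D}, and the truncation changes nothing because $\lambda h_k\ge\alpha$. The factor $\lambda$ cancels in \eqref{eq:generic} and multiplies both entries of \eqref{eq:oldrule}, so Step~4 gives the learning rate. The initialization $\theta_0=+\infty$ of the algorithm is harmless, because the second entry of \eqref{eq:oldrule} is the active one at time $0$. The iterates are thus periodic and never equal to $w^*=0$, which gives $\inf_kF(w_k)>F^*$.

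Finally, the average $\hat w_k$ of \cite{oasis} gives the iterate of time $i$ a weight proportional to
\[
\omega_i=\eta_i(1+\theta_i)-\eta_{i+1}\theta_{i+1}\ge0,
\]
apart from one bounded final term. It therefore converges to the weighted mean over one period. We have $\sum_{i=0}^{n-1}\omega_i\le2n\tau\le2\eps$, then $\omega_i=0$ for $n\le i\le N-2$, and $\omega_{N-1}\ge2$. The first main coordinate of the limit is thus $\frac12(x_{N-1}+x_{-1})+\mathcal O(\eps)=\frac14+\mathcal O(\eps)\ne0$. Hence $\lim_kF(\hat w_k)>F^*$.\qed

\end{document}
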